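# ONE SURPLUS HIDDEN UNIT CAN SEPARATE ON-LINE LEARNING FROM BATCH LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In regular models, averaged on-line gradient descent attains the same $1/N$ generalization error as batch learning on $N$ examples. We prove that this equivalence can fail by a power of $N$ in a three-layer logistic perceptron of fixed size. Take any irreducible teacher with a bounded, continuously distributed scalar input and Gaussian output noise, and give the model one surplus hidden unit. From an open set of initial parameters, with high probability, suitably stopped batch learning has error $O(1/N)$, while the best error of on-line learning has the exact order $N^{-4/5}$. The lower bound covers all learning-rate schedules, including adaptive ones, that stay under a small, slowly decaying cap and make no large abrupt increases. It also covers all stopping rules and all averages of the network outputs. It extends to vector inputs under an explicit geometric condition. For any input dimension and any number of surplus units, we prove both upper bounds, and a lower bound along a subsequence for small non-increasing schedules that do not depend on $N$.

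**KEYWORDS:** Multilayer network, Batch learning, On-line learning, Overrealizable case, Generalization error

## 1. INTRODUCTION – WHY BATCH LEARNING? –

A learning problem is *overrealizable* if the model has more hidden units than the true function needs. The Fisher information is then singular ([2]). Fukumizu ([1]) argues that batch learning behaves in essentially different ways in regular and overrealizable cases, and supports this by experiments on logistic perceptrons and an analysis of linear networks. On-line learning, which uses each example once, is set aside there. What, then, does an overrealizable network gain from reusing its data?

In regular cases it gains nothing to first order. Polyak and Juditsky ([3]) show that averaged on-line learning is asymptotically efficient, and Amari ([4]) shows the same for the natural gradient. Dereich and Kassing ([5]) extend the $1/N$ rate to manifolds of minima with a nondegenerate normal Hessian. Advantages of data reuse are known for nonparametric regression ([6]) and for growing input dimension ([7], [8]).

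We show that a fixed, well-specified network can already give a polynomial advantage, and we determine its exponent. The smallest example is the 1–2–1 architecture of [1] with a one-unit teacher. To our knowledge, no such separation was known for a fixed perceptron. The result concerns an open set of initial parameters and the schedules defined in Section 2.

The mechanism is as follows. Two hidden units can share the work of one true unit ([9]). If they are at a distance $d$, the error is of order $d^4$, and a step with learning rate $\eta$ pulls them together by about $\eta d^3$. Fresh output noise causes a drift of order $\eta^2$ that lowers the trace of the Fisher information. This drift is due to Blanc et al. ([10]), and is developed in [11] and [12]. We find that when the two logistic units have opposite orientations, the drift pushes them apart with a strength that does not vanish at $d=0$. Their distance then follows, up to constant factors,

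$$d_{n+1}=d_n+\eta_n^2-\eta_nd_n^3. \tag{1}$$

No choice of $\eta_n$ lowers $d_n$ by more than $d_n^6/4$. Hence $d_N\gtrsim N^{-1/5}$, and the error is at least of order $N^{-4/5}$. Our main task is to justify eq.(1) for all times and all admissible schedules.

The gradient noise here vanishes in the flat directions at the minimum. The effect therefore differs from that of nondegenerate noise at flat minima, studied in [13].

## 2. STATISTICAL LEARNING IN TWO MODES

Let $x\in\mathbb R^L$, $\tilde x=(x,1)$ and $s(t)=1/(1+e^{-t})$. The model and the teacher are

$$f(x;\theta)=\sum_{j=1}^Hw_j\,s(a_j\cdot\tilde x)+b,\qquad f_*(x)=\sum_{j=1}^rw_j^*\,s(a_j^*\cdot\tilde x)+b^*.$$

All components of $\theta=(w_j,a_j,b)$ are trained. We assume throughout:

(a) $1\le r<H$.

(b) The teacher is irreducible: $w_j^*\ne0$, $a_j^*\cdot\tilde x$ is nonconstant, and $a_j^*\ne\pm a_k^*$ for $j\ne k$.

(c) The input has a density $q$ with bounded support.

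(d) The examples $(x^{(n)},y^{(n)})$ are i.i.d. with $y=f_*(x)+v$, where $v\sim N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$.

The generalization error is $\mathrm E_{gen}(f)=\|f-f_*\|^2$, with the norm of $L^2(q)$. *Batch learning* is

$$\theta(t+1)=\theta(t)-\gamma\nabla K_N(\theta(t)),\qquad K_N(\theta)=\frac1{2N}\sum_{n=1}^N\big(y^{(n)}-f(x^{(n)};\theta)\big)^2.$$

*On-line learning* is

$$\theta_{n+1}=\theta_n+\eta_ng_n,\qquad g_n=\big(y^{(n+1)}-f(x^{(n+1)};\theta_n)\big)\nabla f(x^{(n+1)};\theta_n).$$

The rate $\eta_n\ge0$ may depend on the first $n$ examples, on the total number $N$, and even on the teacher. A run of length $N$ has $\eta_n=0$ for $n\ge N$.

Fix any $\alpha\in(0,1/2]$, however small. A schedule is *$\beta$-admissible* if, for all $n$,

$$\eta_n\le\beta(n+1)^{-\alpha},\qquad \eta_n\le\max\Big\{\beta(n+1)^{-1/2},\ 2\min_{\lfloor n/2\rfloor\le i\le n}\eta_i\Big\}. \tag{2}$$

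The second condition allows every non-increasing schedule, with or without a linear warm-up, and arbitrary behavior below $\beta(n+1)^{-1/2}$. We do not require $\sum\eta_n^2<\infty$.

## 3. OVERREALIZABLE PERCEPTRONS

Let $T$ be the span of $1$, $s(a_j^*\cdot\tilde x)$ and $s'(a_j^*\cdot\tilde x)\tilde x_k$ over all $j,k$. It is the tangent space of the model with $r$ units. Let $\Pi$ be the orthogonal projection onto $T$, and $\Pi^\perp=I-\Pi$. We define the *surplus error* by

$$\mathrm E_{sur}(f)=\|\Pi^\perp(f-f_*)\|^2\le \mathrm E_{gen}(f).$$

Single out any true unit, say $(w,a)=(w_1^*,a_1^*)$. For a symmetric matrix $G$ put

$$\mathcal M(G)=\Pi^\perp\big[s''(a\cdot\tilde x)\,\tilde x^TG\tilde x\big].$$

**Lemma 1.** *The functions spanning $T$ are linearly independent, and $\mathcal M$ is injective.*

*Proof.* We compare poles, as in [2]. Suppose that

$$P(x)s''(a\cdot\tilde x)+\sum_j\big\{\ell_j(x)s'(a_j^*\cdot\tilde x)+c_js(a_j^*\cdot\tilde x)\big\}$$

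is constant $q$-almost everywhere, where $P$ and $\ell_j$ are real polynomials of degree at most two and one. The identity extends meromorphically to $\mathbb C^L$. The poles of $s$ are simple and lie at the odd multiples of $i\pi$. Only the first term can have poles of order three. So $P$ vanishes on infinitely many parallel hyperplanes, and $P=0$.

If some $(\ell_j,c_j)\ne0$, take such a unit whose input weight vector is longest. The hyperplane $a_j^*\cdot\tilde x=i\pi$ is a pole of unit $k$ only if $a_k^*$ is an odd multiple of $a_j^*$. Maximality and (b) exclude this for the other units that occur. Thus $\ell_j$ vanishes on this hyperplane and on its conjugate, so $\ell_j=0$. Then $c_j=0$, a contradiction. ∎

Define

$$e_0=\mathbb E[s'(a\cdot\tilde x)\tilde x],\qquad \hat e=e_0/|e_0|,\qquad Q(\xi)=\|\mathcal M(\xi\xi^T)\|^2\quad(\xi\in\mathbb R^{L+1}).$$

The last entry of $e_0$ is positive, and $Q$ is a positive definite quartic form. Write unit vectors as $\cos\varphi\,\hat e+\sin\varphi\,\nu$, with $\varphi\in[0,\pi]$ and a unit vector $\nu\perp\hat e$. We use two conditions.

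**(C)** There are closed intervals $I_\nu\subset(0,\pi)$ of positive length, locally constant in $\nu$, such that $Q(\cos\varphi\,\hat e+\sin\varphi\,\nu)$ is non-decreasing in $\varphi\in I_\nu$.

**(C+)** Condition (C) holds with $\max I_\nu+\max I_{-\nu}<\pi$.

**Lemma 2.** *If $L=1$, then (C) always holds, and (C+) holds whenever $\hat e$ is not a strict local maximum of $Q$ on the unit circle.*

*For any $L$, multiply the input by $\kappa$ and the teacher's input weights by $1/\kappa$. Then (C) holds for all small $\kappa>0$. If $\mathbb E[s'(a\cdot\tilde x)x]=0$, then (C+) holds for all large $\kappa$.*

*Proof.* For $L=1$ there are two values of $\nu$. For each, $Q$ is a $\pi$-periodic trigonometric polynomial in $\varphi$, so it is non-decreasing on some interval in $(0,\pi)$. If $\hat e$ is not a strict local maximum, one of the two intervals can be taken arbitrarily close to $0$.

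Write $\xi=(\xi',\xi_{L+1})$. The rescaling replaces $Q(\xi)$ by $Q_\kappa(\xi)=Q(\kappa\xi',\xi_{L+1})$ and multiplies the first $L$ entries of $e_0$ by $\kappa$. As $\kappa\to0$, the function in (C) tends in $C^1$, uniformly in $\nu$, to $Q(0,1)\cos^4\varphi$. Take $I_\nu=[2\pi/3,5\pi/6]$. In the last case $\kappa^{-4}Q_\kappa$ tends to $Q(\nu)\sin^4\varphi$ as $\kappa\to\infty$. Take $I_\nu=[\pi/6,\pi/3]$. ∎

## 4. COMPARISON OF BATCH AND ON-LINE LEARNING

The first theorem holds for all $L$ and all $H>r$.

**Theorem 1.** *For every $\delta>0$ there are a nonempty open set $\Theta$ and constants $\beta_0,\gamma_0>0$ with the following property. From any initial parameter in $\Theta$, each statement below holds with probability at least $1-\delta$. The constants $C$ do not depend on $N$.*

*(i) For fixed $0<\gamma\le\gamma_0$ and sufficiently large $N$, batch learning satisfies*

$$\mathrm E_{gen}(\theta(t))\le C/N\qquad\text{for all }\sqrt N\le t\le N/\log N.$$

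*(ii) Fix $0<\beta\le\beta_0$. The admissible schedule given by $\eta_n=\beta(n+1)^{-3/5}$ for $n<N/2$ and $\eta_n=\beta N^{-4/5}$ for $N/2\le n<N$ satisfies*

$$\mathrm E_{gen}(\theta_N)\le CN^{-4/5}.$$

*(iii) Let $0\le\psi_n\le(n+1)^{-\alpha}$ be a fixed non-increasing sequence. If $\eta_n=\beta\psi_n$, with $\beta>0$ small enough depending on $\psi$, then*

$$\limsup_{n\to\infty}n^{4/5}\,\mathrm E_{sur}(\theta_n)>0.$$

Our main result shows that the order in (ii) cannot be improved by tuning, stopping or averaging.

**Theorem 2.** *Let $H=r+1$, and assume $L=1$ or, more generally, (C). Then $\Theta$ and $\beta_0$ in Theorem 1 can be chosen, together with constants $\varepsilon,c,C>0$, so that the following holds. For every $\theta_0\in\Theta$ and every $\beta_0$-admissible schedule, with probability at least $1-\delta$,*

$$c\,d_n^4\le\mathrm E_{sur}(\theta_n)\le C\,d_n^4\qquad\text{for all }n, \tag{3}$$

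*where $d_n$ solves eq.(1) with $d_0=\varepsilon$. On the same event, for all $N\ge1$ and all weights $\lambda_0,\dots,\lambda_N\ge0$ with sum one,*

$$\mathrm E_{gen}\Big(\sum_n\lambda_nf(\cdot\,;\theta_n)\Big)\ge cN^{-4/5}. \tag{4}$$

*Under (C+), the bound (4) also holds for the network with the averaged parameter $\sum_n\lambda_n\theta_n$.*

The weights may be chosen after the run, so eq.(4) includes the best stopping time in hindsight. The last assertion includes Polyak–Ruppert averaging. Since $\Theta$ does not depend on $N$, a random initialization with a positive density falls in it with a fixed positive probability.

## 5. DYNAMICS OF LEARNING NEAR A REVERSED COPY

### 5.1. Normal form of one step

Put $m=H-r$ and $K=\mathrm E_{gen}/2$. Label $m+1$ units of the model by $0,\dots,m$, and change the sign of $(w_0,a_0)$. This is an isometry, so it preserves both learning rules. Since $s(-t)=1-s(t)$, the model becomes

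$$f=w_0\{s(a_0\cdot\tilde x)-1\}+\sum_{j=1}^mw_js(a_j\cdot\tilde x)+(r-1\text{ other units})+b.$$

Let $\Gamma$ be the affine space on which

$$a_0=\dots=a_m=a,\qquad \sum_{j=0}^mw_j=w,\qquad b=b^*+w_0,$$

and the other units equal the remaining true units. Then $f=f_*$ on $\Gamma$. Parametrize $\Gamma$ isometrically by $\vartheta(p)$, $p\in\mathbb R^m$, with $w_0=\dots=w_m$ at $p=0$. We work in a small bounded neighborhood $\mathcal U$ of $\vartheta(0)$, where these weights have the sign of $w$.

By Lemma 1, the differential of $\theta\mapsto f$ at $\vartheta(p)$ has image $T$. Its kernel is the orthogonal sum of the tangent space of $\Gamma$ and the *splitting space*

$$\Big\{(\delta a_0,\dots,\delta a_m):\ \sum_jw_j\,\delta a_j=0\Big\}.$$

Choose isometries $\iota_p$ from $\mathbb R^{m(L+1)}$ onto the splitting space, smoothly in $p$. For $m=1$ take

$$\iota_p\xi=\operatorname{sgn}(w)\,(w_1\xi,-w_0\xi)\big/\sqrt{w_0^2+w_1^2}.$$

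For $\theta\in\mathcal U$, let $\vartheta(p)$ be its orthogonal projection onto $\Gamma$, and set

$$\xi=\iota_p^T(\theta-\vartheta(p)),\qquad z=\Pi(f-f_*),\qquad D=|\xi|+|z|.$$

We express $z$ in an orthonormal basis of $T$. On $\Gamma$, the gradients of the $p_i$ and $\xi_i$ form an orthonormal basis of the kernel, and the $\nabla z_k$ form a basis of its orthogonal complement. Thus $(p,\xi,z)$ are smooth coordinates, and $\Gamma=\{D=0\}$ locally.

The function $\rho=\Pi^\perp(f-f_*)$ vanishes on $\Gamma$ together with its differential. Taylor's formula gives

$$\rho=\mathcal M(G)+O(|z|D+D^3),\qquad G=\tfrac12\sum_{j=0}^mw_j(\iota_p\xi)_j(\iota_p\xi)_j^T, \tag{5}$$

with the weights evaluated at $\vartheta(p)$. The matrix $\operatorname{sgn}(w)G$ is positive semidefinite, and its trace is comparable to $|\xi|^2$. Put $V_p(\xi)=\frac12\|\mathcal M(G)\|^2$. By Lemma 1, this is a positive definite quartic form. For $m=1$ it equals $\mu(p)Q(\xi)$ with $\mu(p)>0$. We obtain

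$$K=\tfrac12|z|^2+V_p(\xi)+O(|z|D^3+D^5)\asymp|z|^2+|\xi|^4. \tag{6}$$

Write $\mathcal Dh=\nabla h\cdot\nabla K$ and $\mathcal R=|z|D^2+D^4$.

**Lemma 3.** *We can modify $p$ and $\xi$ by smooth terms of size $O(|z|D)$ so that*

$$\mathcal D\xi=\nabla V_p(\xi)+O(\mathcal R),\qquad \mathcal Dp=O(\mathcal R),\qquad \mathcal Dz=A_pz+O(|z|D+D^3),$$

*where $A_p$ is symmetric positive definite.*

*Proof.* The remainder in eq.(6) is smooth. Its Taylor expansion in $(\xi,z)$ starts with quartic terms that contain a factor of $z$. Therefore

$$\nabla K=\sum_k\big(z_k+O(D^3)\big)\nabla z_k+\sum_i\partial_iV_p(\xi)\nabla\xi_i+O(\mathcal R).$$

This gives the third formula, with $A_p$ the Gram matrix of the $\nabla z_k$ at $\vartheta(p)$.

Let $h$ be a component of $p$ or $\xi$. Since $\nabla h\cdot\nabla z_k$ vanishes on $\Gamma$, the first sum contributes $z^TB_1\xi+z^TB_2z+O(\mathcal R)$ to $\mathcal Dh$. Here $B_1$ and the symmetric matrix $B_2$ depend smoothly on $p$. The second sum contributes the asserted main term, up to $O(D^4)$.

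Solve the Lyapunov equation $A_pB_3+B_3A_p=B_2$, and subtract

$$z^TA_p^{-1}B_1\xi+z^TB_3z$$

from $h$. Since $\mathcal Dp$ and $\mathcal D\xi$ are $O(|z|D+D^3)$, applying $\mathcal D$ to this correction gives $z^TB_1\xi+z^TB_2z+O(\mathcal R)$. The unwanted terms cancel. ∎

From now on we use the modified coordinates. Eqs.(5) and (6) remain valid, and the gradients of the coordinates on $\Gamma$ are unchanged. After shrinking $\mathcal U$, we extend $p,\xi,z$ to smooth compactly supported functions on the whole parameter space.

Let $\mathbb E_n$ be the expectation given the first $n$ examples. Let $\Delta$ denote the increment from $n$ to $n+1$, and put $\bar v=1+|v^{(n+1)}|$. We often omit the index $n$.

**Lemma 4.** *There are a positive definite matrix $S$ and a smooth vector $e(p)$ such that, for $\theta_n\in\mathcal U$,*

$$\begin{aligned}
\mathbb E_n\Delta\xi&=\eta^2e(p)-\eta\nabla V_p(\xi)+O(\eta\mathcal R+\eta^2D+\eta^3),\\
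\mathbb E_n\Delta p&=-\eta^2Sp+O(\eta\mathcal R+\eta^2D+\eta^3),\\
\mathbb E_n\Delta z&=-\eta A_pz+O(\eta|z|D+\eta D^3+\eta^2),
\end{aligned}$$

$$|\Delta\xi|+|\Delta p|\le C\eta(D+\eta)\bar v^2,\qquad|\Delta z|\le C\eta\bar v.$$

*Moreover $e:=e(0)\ne0$. For $m=1$, $e$ is a positive multiple of $\hat e$.*

*Proof.* Let $F=\mathbb E[\nabla f\nabla f^T]$ and $R=\operatorname{tr}F$. We have

$$|g_n|\le C\bar v,\qquad \mathbb E_ng_n=-\nabla K,\qquad \mathbb E_ng_ng_n^T=\sigma^2F(\vartheta(p))+O(D).$$

For a component $h$ of $p$ or $\xi$, the product $\nabla h\cdot\nabla f(x)$ vanishes on $\Gamma$ for every $x$. Hence $\nabla h\cdot g_n=O(D\bar v)$. Taylor's formula and Lemma 3 now give the estimates, where the coefficient of $\eta^2$ in $\mathbb E_n\Delta h$ is $\frac{\sigma^2}2\operatorname{tr}(F\nabla^2h)$, evaluated at $\vartheta(p)$.

We compute this coefficient. Since $\mathcal Dh=O(D^3)$, its Laplacian vanishes on $\Gamma$. There $\nabla K=0$ and $\nabla^2K=F$, so

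$$2\operatorname{tr}(F\nabla^2h)+\nabla h\cdot\nabla(\operatorname{tr}\nabla^2K)=0.$$

Also $\operatorname{tr}\nabla^2K=R+\mathbb E[(f-f_*)\operatorname{tr}\nabla^2f]$. On $\Gamma$, the derivative of the last term along $\nabla h$ is zero. The coefficient is therefore $-\frac{\sigma^2}4\nabla h\cdot\nabla R$, in agreement with [10]–[12].

Put $B(a')=\mathbb E[s'(a'\cdot\tilde x)^2|\tilde x|^2]$. Up to a constant and the terms of the other units,

$$R=\mathbb E\big(1-s(a_0\cdot\tilde x)\big)^2+\sum_{j=1}^m\mathbb E\,s(a_j\cdot\tilde x)^2+\sum_{j=0}^mw_j^2B(a_j).$$

On $\Gamma$ this is a constant plus $B(a)\sum_jw_j^2$, a strictly convex quadratic function minimized at $p=0$. This gives $S$.

At $\vartheta(0)$, the vectors $\partial R/\partial a_j$ agree for $1\le j\le m$, while $\partial R/\partial a_0$ differs from them by $-2e_0$. Since $\sum_j(\iota_0\xi)_j=0$, we get

$$e\cdot\xi=\tfrac{\sigma^2}2\,e_0\cdot(\iota_0\xi)_0 .$$

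The last two claims follow. ∎

### 5.2. The comparison sequence

Let $d_n$ solve eq.(1) with $d_0=\varepsilon$. We take $\varepsilon$ small, and then $\beta\le\varepsilon^3$ small depending on $\varepsilon$. Unless stated otherwise, $c$ and $C$ are independent of $\varepsilon$, $\beta$, $n$ and the admissible schedule. Fix an integer $J\ge3/\alpha$.

**Lemma 5.** *Every $\beta$-admissible schedule satisfies*

$$\varepsilon(n+1)^{-1/5}\le d_n\le\varepsilon,\qquad\eta_n\le d_n^{5/2},\qquad\sum_n\eta_nd_n^J\le C\varepsilon.$$

*Proof.* The map $d\mapsto d+\eta^2-\eta d^3$ is increasing on $[0,1]$ and preserves $(0,\varepsilon]$. From $d_{n+1}\ge d_n-d_n^6/4$ we get $d_{n+1}^{-5}\le d_n^{-5}+2$. This proves the first claim.

Suppose that $\eta:=\eta_n>d_n^{5/2}$. Then $\eta>\varepsilon^{5/2}(n+1)^{-1/2}$. It follows that $n\ge1$, that $n\eta^2\ge\varepsilon^5/2$, and by eq.(2) that $\eta_i\ge\eta/2$ for $\lfloor n/2\rfloor\le i\le n$. In this window, $d_i$ grows by at least $\eta^2/8$ per step while it is below $(\eta/4)^{1/3}$, and it cannot cross that level downwards. Thus

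$$d_n\ge\min\{(\eta/4)^{1/3},\ \varepsilon^5/32\}\ge\eta^{2/5}$$

for small $\beta$, a contradiction.

The relative increments of $d_n$ are now $O(d_n^4)$. By Young's inequality,

$$\Delta(d^{J-2})\le C\eta^2d^{J-3}-2c\eta d^J\le C'\eta^{1+J/3}-c\eta d^J.$$

Summing, and using $\alpha(1+J/3)>1$, proves the last claim. ∎

The next lemma controls the fluctuations over an infinite time interval.

**Lemma 6.** *Let $\tau$ be a stopping time. Let $U_n$ and $h_n$ be adapted, with $U_0\le0$ and $0\le h_n\le\eta_n$. Suppose that on $\{n<\tau\}$,*

$$\mathbb E_n\Delta U\le-ch_n\ \text{ if }U_n>0,\qquad \mathbb E_n|\Delta U|^j\le C_jh_nd_n^{(j-1)/10}\ \text{ for all integers }j\ge2.$$

*Then $\mathbb P(\tau<\infty,\ U_\tau\ge u_0)\le C\varepsilon$ for each fixed $u_0>0$.*

*Proof.* Put $M=10J+1$ and $U_+=\max(U,0)$. Taylor's formula gives

$$\Delta(U_+^M)\le MU_+^{M-1}\Delta U+C\big(U_+^{M-2}|\Delta U|^2+|\Delta U|^M\big).$$

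On $\{n<\tau\}$, the conditional expectation of the right side is at most

$$h_n\big(-cMU_+^{M-1}+Cd^{1/10}U_+^{M-2}+Cd^J\big)\le C'\eta_nd_n^J.$$

By Lemma 5, $\mathbb E(U_{n\wedge\tau})_+^M\le C\varepsilon$ for all $n$. Apply Markov's inequality and let $n\to\infty$. ∎

### 5.3. Confinement of on-line learning

Define

$$X_n=\xi_n/d_n,\qquad k_n=\eta_n^2/d_n,\qquad l_n=\eta_nd_n^2,$$

so that $\Delta d=d(k-l)$. We choose a large constant $C_0$, and then small constants $c_0,p_0,\varepsilon,\beta_0$, in this order. The set of initial parameters is

$$\Theta=\{\theta\in\mathcal U:\ |z|<\varepsilon^{6/5},\ |p|<p_0/2,\ |\xi/\varepsilon-e|<c_0\}.$$

Let $\tau_0$ be the first $n$ at which one of the following fails:

$$\theta_n\in\mathcal U,\qquad|z_n|<2d_n^{6/5},\qquad|p_n|<2p_0,\qquad|X_n|<2C_0. \tag{7}$$

For $n<\tau_0$ we have $D=O(d)$ and $\mathcal R=O(d^{16/5})$. Also $\Delta X=(\Delta\xi-X\Delta d)/d_{n+1}$, and $d_{n+1}$ is known at time $n$. Lemma 4 gives $|\Delta X|\le C\eta\bar v^2$ and

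$$\mathbb E_n\Delta X=k\{e(p)-X\}+l\{X-\nabla V_p(X)\}+O\big((k+l)d^{1/5}\big). \tag{8}$$

Thus, to leading order, a schedule only selects a nonnegative combination of two vector fields. We shall construct barriers that neither field crosses.

Let $u$ be a fixed smooth function with bounded first and second derivatives, and put $U^u=u(X)+d^{1/10}$. By concavity, $\Delta(d^{1/10})\le d^{1/10}(k-l)/10$. The negative term absorbs the error $O(ld^{1/5})$ in eq.(8). The second-order Taylor term of $u$ has expectation $O(\eta^2)=O(kd)$. Hence, for $n<\tau_0$,

$$\mathbb E_n\Delta U^u\le k\big\{\nabla u\cdot(e(p)-X)+Cd^{1/10}\big\}+l\,\nabla u\cdot\big(X-\nabla V_p(X)\big). \tag{9}$$

Moreover $\mathbb E_n|\Delta U^u|^j\le C_j\eta^j\le C_jkd^{j-1}$. So $U^u$ always satisfies the moment condition of Lemma 6 with $h=k$.

**Lemma 7.** *For $\theta_0\in\Theta$, we have $\mathbb P(\tau_0<\infty)\le C\varepsilon$.*

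*Proof.* We bound the probability that each condition in eq.(7) fails at $\tau_0$.

*The neighborhood.* Before $\tau_0$, the parameter is at a distance at least $c$ from the complement of $\mathcal U$. A step of that length has conditional probability at most $C\eta_n^J$. These bounds sum to $O(\beta)$.

*The coordinate $z$.* Put $W=z/d^{6/5}$ and $U=|W|^2-1$. Lemmas 4 and 5 give

$$\mathbb E_n\Delta W=-\eta A_pW+O(\eta d),\qquad|\Delta W|\le C\eta d^{-6/5}\bar v.$$

Here $\eta^2d^{-12/5}\le\eta d^{1/10}$ and $\eta d^{-6/5}\le d^{13/10}$. So Lemma 6 applies with $h=\eta$.

*The coordinate $p$.* Put $U=|p|^2-p_0^2+d^{11/10}$. Since $\Delta(d^{11/10})\le d^{11/10}(2k-l)$,

$$\mathbb E_n\Delta U\le-2\eta^2p^TSp+C\eta^2d^{1/10}+C\eta d^{16/5}-\eta d^{31/10}.$$

If $U>0$, then $|p|\ge p_0/2$, and the right side is at most $-c\eta^2$. Also $|\Delta U|\le C\eta d\bar v^4$. So Lemma 6 applies with $h=\eta^2$.

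*The coordinate $X$.* Take $u=|X|/C_0-1$ for $|X|\ge C_0/4$, extended smoothly with $u\le-1/2$ inside. If $U^u>0$, then $|X|\ge C_0/2$. For large $C_0$ this implies

$$X\cdot(e(p)-X)\le-|X|^2/2,\qquad X\cdot(X-\nabla V_p(X))=|X|^2-4V_p(X)\le0.$$

By eq.(9), Lemma 6 applies with $h=k$. ∎

### 5.4. Lower bound for all admissible schedules

We prove Theorem 2, so $m=1$. The aim is to keep $X_n$ away from the origin.

Write $X=|X|(\cos\varphi\,\hat e+\sin\varphi\,\nu)$. Choose a smooth function $\chi$ of $\varphi$, locally constant in $\nu$, which is $0$ below $I_\nu$, is $1$ above $I_\nu$, and has $\partial_\varphi\chi>0$ in the interior of $I_\nu$. It is a smooth function of $X\ne0$. For $|X|\ge c_0/8$ put

$$u_1=\chi-\tfrac12,\qquad u_2=1-\Psi/c_0,\qquad\Psi=|X|+\hat e\cdot X.$$

Extend $u_1$ and $u_2$ smoothly inside this ball, keeping $u_2\ge1/2$ there. For small $c_0$, both $U^{u_1}$ and $U^{u_2}$ are negative on $\Theta$.

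Let $\tau$ be the minimum of $\tau_0$ and the first time at which $u_1(X_n)\ge1/4$ or $u_2(X_n)\ge1/4$. Before $\tau$,

$$3c_0/8\le|X|\le2C_0,\qquad\varphi\le\max I_\nu<\pi. \tag{10}$$

In particular, $1+\cos\varphi$ is bounded below independently of $c_0$.

Suppose that $n<\tau$ and $U^{u_1}>0$. Then $\chi\in[1/4,3/4]$. Using (C) and $V_p=\mu(p)Q$, we obtain

$$\nabla u_1\cdot(e-X)=-\frac{|e|\sin\varphi}{|X|}\,\partial_\varphi\chi\le-c,$$

$$\nabla u_1\cdot(X-\nabla V_p(X))=-\mu(p)|X|^2\,\partial_\varphi\chi\;\partial_\varphi Q(X/|X|)\le0.$$

Suppose instead that $n<\tau$ and $U^{u_2}>0$. Then $\Psi\le2c_0$, so $|X|=O(c_0)$. For small $c_0$,

$$\nabla\Psi\cdot(e-X)=|e|(1+\cos\varphi)-\Psi\ge c,$$

$$\nabla\Psi\cdot(X-\nabla V_p(X))=\Psi+O(|X|^3)\ge0.$$

For small $p_0$, both strict inequalities persist when $e$ is replaced by $e(p)$. By eq.(9), Lemma 6 applies to $U^{u_1}$ and $U^{u_2}$. Together with Lemma 7, this gives

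$$\mathbb P(\tau<\infty)\le C\varepsilon\le\delta.$$

We now work on $\{\tau=\infty\}$. By eqs.(5), (7) and (10),

$$\rho(\theta_n)=\mathcal M(G_n)+O(d_n^{11/5}),\qquad\operatorname{sgn}(w)\operatorname{tr}G_n\asymp\|G_n\|\asymp d_n^2.$$

Since $\mathcal M$ is injective, this proves eq.(3). All the traces have the same sign, so

$$\Big\|\sum_n\lambda_n\rho(\theta_n)\Big\|\ge c\sum_n\lambda_nd_n^2-C\sum_n\lambda_nd_n^{11/5}\ge c'\varepsilon^2(N+1)^{-2/5}.$$

This proves eq.(4), with a constant that depends on the fixed number $\varepsilon$.

Finally assume (C+). There is then a unit vector $\omega$ with $\omega\cdot X\ge c|X|$ on the cone $\{\varphi\le\max I_\nu\}$. On $\mathcal U$ we have

$$a_0-a_1=\frac{|w|}{\sqrt{w_0^2+w_1^2}}\,\xi+O(|z|+|\xi|^2).$$

Hence $\omega\cdot(a_0-a_1)\ge cd_n$ at every $\theta_n$. This function is linear in the parameter, so $|a_0-a_1|\ge c\varepsilon(N+1)^{-1/5}$ at $\bar\theta=\sum_n\lambda_n\theta_n$.

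The point $\bar\theta$ is within $O(\varepsilon)$ of the convex set $\{\vartheta(p):|p|\le2p_0\}$, so it lies in $\mathcal U$. By eq.(6), $K(\bar\theta)\ge cD^4\ge c'|a_0-a_1|^4$. This completes the proof of Theorem 2. ∎

### 5.5. Lower bound for any number of surplus units

We prove Theorem 1(iii). By eq.(5) and Lemma 5, it suffices to show that, with probability at least $1-C\varepsilon$, we have $\tau_0=\infty$ and $|X_n|\ge3c_0/4$ infinitely often.

*Case 1: $(n+1)^{3/5}\psi_n$ is bounded.* By Lemma 5, $k_n/l_n=\eta_n/d_n^3$ tends to zero with $\beta$, uniformly in $n$. Take $u=1-|X|/c_0$ for $|X|\ge c_0/8$, extended smoothly with $u\ge1/2$ inside. Stop at $\tau_0$ or when $u\ge1/4$, whichever comes first.

Before this time, $U^u>0$ implies $3c_0/4\le|X|\le2c_0$. Eq.(9) then gives $\mathbb E_n\Delta U^u\le Ck-l/2\le-k$. Lemmas 6 and 7 show that, with probability at least $1-C\varepsilon$, the process is never stopped.

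*Case 2: $(n+1)^{3/5}\psi_n$ is unbounded.* Let $n\to\infty$ along its record values, and write $\eta=\eta_n$. Then $n\eta^{5/3}\to\infty$, and $\eta\le\eta_i\le3\eta$ for $n/4\le i\le n$.

In this window, $d_i^{-2}$ grows by at least $\eta$ per step while $d_i^3\ge6\eta$. The level $d^3=6\eta$ cannot be crossed upwards. Since $\eta^{-5/3}=o(n)$, we get $d_i^3\le6\eta$ for $n/2\le i\le n$. For such $i$, if $i<\tau_0$ and $|X_i|\le c_0$, Lemma 4 gives

$$\mathbb E_i[e\cdot\Delta\xi]\ge\eta_i^2\big(|e|^2/2-Cc_0^3-C\varepsilon^{1/5}\big)\ge c\eta^2.$$

Put $n'=\lceil n/2\rceil$ and work on $\{\tau_0>n'\}$. Let $\varsigma$ be the first $i\ge n'$ with $i=\tau_0$, $|X_i|>c_0$ or $i=n$. Before $\varsigma$ we have $|\xi_i|\le C\eta^{1/3}$. The last increment has expected size at most

$$C\eta^{4/3}\,\mathbb E\max_{i\le n}(1+|v^{(i)}|)^2\le C\eta^{4/3}\log n\le C\eta^{1/3}.$$

Optional stopping gives $c\eta^2\,\mathbb E[\varsigma-n';\tau_0>n']\le C\eta^{1/3}$. Therefore

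$$\mathbb P(\tau_0>n',\ \varsigma=n)\le C/(n\eta^{5/3})\to0.$$

So the event that $\tau_0=\infty$ and $|X_i|\le c_0$ for all large $i$ has probability zero. Lemma 7 finishes the proof. ∎

### 5.6. Upper bounds

In this subsection, constants in the final error bounds may depend on $\beta$, $\gamma$ and $\delta$.

*Proof of Theorem 1(ii).* Choose $C_1\ge1$ with $\beta C_1^3\ge\beta^2+C_1/5$. We claim that $d_n\le C_1(n+1)^{-1/5}$ in the first half of the run. If this bound holds at $n$ and is at most $1$, monotonicity of the map in eq.(1) gives

$$d_{n+1}\le C_1(n+1)^{-1/5}-\tfrac15C_1(n+1)^{-6/5}\le C_1(n+2)^{-1/5}.$$

If the bound exceeds $1$, use $d_{n+1}\le\varepsilon$. This proves the claim. The second half adds at most $N^{-3/5}$ to $d_n$, so $d_n\le CN^{-1/5}$ there.

For $n<\tau_0$, Lemma 4 gives

$$\mathbb E_n|z_{n+1}|^2\le(1-c\eta_n)|z_n|^2+C(\eta_n^2+\eta_nd_n^6).$$

Iterating over the second half yields

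$$\mathbb E[|z_N|^2;\ \tau_0>N]\le C\big(e^{-c\beta N^{1/5}}+N^{-4/5}+N^{-6/5}\big).$$

On $\{\tau_0>N\}$ we also have $|\xi_N|^4\le CN^{-4/5}$. Eq.(6), Lemma 7 and Markov's inequality give the result. ∎

*Proof of Theorem 1(i).* We use the classical Łojasiewicz length argument ([14]). Related estimates for batch algorithms in singular models appear in [15]. Put

$$\mathcal L=K_N-\frac1{2N}\sum_n(v^{(n)})^2,\qquad Z=\mathcal L-K.$$

The function $Z$ is an average of independent, centered, smooth functions. On a fixed ball containing $\overline{\mathcal U}$, each of its derivatives has variance $O(1/N)$. By Sobolev embedding and Markov's inequality, with probability at least $1-\delta$,

$$\|Z\|_{C^2}\le\zeta:=C_\delta N^{-1/2}.$$

We work on this event, with $N$ large.

On $\Gamma$, both $Z$ and $\partial_\xi Z$ vanish, because $\partial_\xi f(x)=0$ there for every $x$. Consider the vector field $\mathcal V=z\cdot\partial_z+\frac12\xi\cdot\partial_\xi$. Taylor's formula and eq.(6) give, on $\mathcal U$,

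$$|Z|+|\mathcal VZ|\le C\zeta\sqrt K,\qquad\mathcal VK\ge cK,\qquad|\mathcal V|\le CK^{1/4}.$$

Consequently $K/2-C\zeta^2\le\mathcal L\le2K+C\zeta^2$. For a large constant $C_2$, it also follows that

$$|\nabla\mathcal L|\ge c\mathcal L^{3/4}\qquad\text{whenever }\mathcal L\ge C_2\zeta^2.$$

Write $\mathcal L_t=\mathcal L(\theta(t))$. While the iterates are in $\mathcal U$, a small $\gamma_0$ ensures that

$$\mathcal L_{t+1}\le\mathcal L_t-\tfrac\gamma2|\nabla\mathcal L(\theta(t))|^2. \tag{11}$$

Since $\mathcal L_0=O(\varepsilon^{12/5})$, we have $D=O(\varepsilon^{3/5})$, and every single step has length $O(\varepsilon^{3/5})$. As long as $\mathcal L_{t+1}\ge C_2\zeta^2$,

$$\mathcal L_{t+1}^{-1/2}\ge\mathcal L_t^{-1/2}+c\gamma,\qquad|\theta(t+1)-\theta(t)|\le C\big(\mathcal L_t^{1/4}-\mathcal L_{t+1}^{1/4}\big).$$

So the path has length $O(\varepsilon^{3/5})$ up to the first time at which $\mathcal L_t<C_2\zeta^2$. After that time, $\mathcal L$ can fall by only $O(\zeta^2)$. By eq.(11) and the Cauchy–Schwarz inequality, $N/\log N$ further steps have total length $O(\zeta\sqrt{N/\log N})=o(1)$.

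By induction, the iterates remain in $\mathcal U$ for $t\le N/\log N$. Therefore

$$K(\theta(t))\le C\{\zeta^2+(\gamma t)^{-2}\},$$

which is $O(1/N)$ for $t\ge\sqrt N$. ∎

## 6. CONCLUSION

The distinction between regular and overrealizable cases can decide whether data reuse changes the rate of learning. For a logistic perceptron with one surplus unit, and with a scalar input or condition (C), there is an open set of initial parameters from which batch learning attains $O(1/N)$. From the same set, the optimum over admissible on-line schedules, stopping rules and output averages has order $N^{-4/5}$. Small steps merge two copies of a unit too slowly, and large steps let the noise split them.

The result is local, and other initial parameters may allow faster on-line learning. It concerns plain gradient steps on single examples, without momentum or preconditioning. The splitting force comes from the constant in $s(-t)=1-s(t)$, so the proof does not apply to an odd activation such as $\tanh$. Whether Theorem 2 holds without (C), or with several surplus units, remains open.
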